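# Stability in the mean of matrix exponential discriminant analysis without gap or rank assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix exponential discriminant methods project data onto a dominant eigenspace of a pair $(\exp A,\exp B)$, where $A$ and $B$ are scatter matrices scaled to Frobenius norm $t$, usually with $t=1$. The known perturbation bound for this eigenspace is inversely proportional to an eigenvalue gap and to the smallest singular value of the data. We show that the condition number can also be exponentially large in $t$, and that all three obstructions disappear on average. First, consider any bounded analytic path of symmetric pairs $(J,S)$ of order $n$ with $S$ positive semidefinite. Over the parameters at which the gap and $\lambda_{\min}(S)$ are at least $\delta$, the dominant $r$-dimensional eigenspace has total variation $\mathcal O(rn^2\log^3(2n/\delta))$. Classical perturbation theory gives a power of $1/\delta$. Second, consider $n$ samples in dimension $d>2n$ and two fixed, nonproportional graph matrices. We average the condition number of the discriminant subspace, where that subspace is defined, over a ball of data matrices whose radius $\sigma$ is small relative to the scatter. The mean is bounded by a polynomial in $d$, $n$, $t$, $1/\sigma$ and the logarithm of a constant of the graph. The center of the ball may be rank deficient and may have zero gap.

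**Keywords** Dimensionality reduction · Matrix exponential · Definite matrix pair · Crawford number · Smoothed analysis

**Mathematics Subject Classification** 65F15 · 65F35 · 15A22

## 1 Introduction

Linear discriminant analysis and the graph embedding methods [22] reduce the dimension of a data matrix $X\in\mathbb R^{d\times n}$ by solving a generalized eigenproblem for two scatter matrices. When there are fewer samples than features, both matrices are singular. Exponential discriminant analysis [23] avoids this difficulty by normalizing the two matrices and taking their exponentials. The same device has been applied to locality preserving projections [19], to local discriminant embedding [8], and to graph embedding in general [20].

Wang et al. [20] argued heuristically that these methods are especially reliable. Wu et al. [21] related the accuracy of recognition to the angle between computed and exact subspaces. Shi, Luo and Wu [14] then gave a perturbation theorem for the general framework; see [15] for variants preprocessed by PCA. For $X$ of full column rank and a perturbation of size $\varepsilon$, their bound on the angle is of order
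$$\frac{\varepsilon}{\delta_1\,\sigma_{\min}(X)},$$
where $\delta_1$ separates the retained eigenvalues from the others. It rests on the theory of Stewart [17] and Sun [18], which extends the $\sin\theta$ theorem [6] to definite pairs at the price of dividing by Crawford numbers. The benefit of the exponential is attributed in [14] to the fact that it keeps those numbers away from zero.

This leaves the question of reliability only partly answered. Similar samples make $\sigma_{\min}(X)$ small. The reduced dimension is chosen by the user, and nothing guarantees a gap there. Moreover, if the scatter matrices are given norm $t$ instead of $1$, the condition number can be exponential in $t$, even for orthogonal samples and a wide gap (Example 5.1). No uniform pointwise bound is therefore possible. We ask instead whether instability can persist along a segment or throughout a ball of data.

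Our first contribution is a theorem on definite pairs in general (Theorem 3.2). Along a bounded analytic path of pairs with a semidefinite second member, the total variation of a dominant eigenspace is polynomial in the order and only *polylogarithmic* in the reciprocals of the gap and of the smallest eigenvalue of that member. For pairs of scatter matrices, the latter quantity may be replaced by the Crawford number. For exponential methods, the exponential dependence on $t$ becomes cubic.

Our second contribution removes the gap entirely (Theorem 4.2). Let $d>2n$, and let the two graph matrices be fixed and not proportional. Average over a small ball of radius $\sigma$ about any data matrix of Frobenius norm at most one with nonzero scatter matrices. For the algorithm of [14], the mean condition number of the discriminant subspace, where it is defined, is at most $dn^3/\sigma$ up to logarithmic factors. At any scale $t\ge1$, the bound is $rdn^3t^3/\sigma$ up to such factors. These are statements about averages. They complement the pointwise bound of [14], and we have not optimized the constants.

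We now describe the closest earlier work. For the extreme eigenvector of a Hermitian path with gap $\delta$, Chiang, Xu and Somma [5] proved a length bound of order $\delta^{-1/2}$, independent of the dimension. Averaging over a ball is a form of smoothed analysis [16]. The general theorem of Bürgisser, Cucker and Lotz [4] concerns condition numbers given by the inverse distance to an algebraic set of ill-posed inputs, whereas our problem is transcendental. Random regularization of definite pairs [7] adds independent noise to the matrices themselves, whereas here both matrices depend on the same perturbed data.

The main difficulty is that the eigenvectors of a pair are not orthogonal, so their span may turn much faster than any one of them. The span itself is an analytic function with up to $\binom nr$ branches, and counting zeros on all branches gives exponentially large bounds. A similar obstacle, for linear combinations of radicals, is studied in [2]. We control all branches by a single subharmonic majorant and then follow just one of them. The majorant adapts the ideas behind Bernstein inequalities for polynomials and rational functions [1, 3]. It is combined with the Crofton formula [9] and with coverings by discs that avoid the singularities, as in [10].

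Section 2 describes the problem and collects three lemmas. Section 3 proves the theorem on definite pairs, and Sect. 4 treats the exponential methods. Section 5 gives examples that show the limits of the results, and Sect. 6 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ the Frobenius norm, and $\kappa_2$ the 2-norm condition number. Real and imaginary parts of matrices are taken entrywise, and $^T$ never includes conjugation. We write $\mathbb D_R=\{z\in\mathbb C:|z|\le R\}$, and "holomorphic on $\mathbb D_R$" means holomorphic in a neighborhood of it. A dot denotes differentiation along a path. The letter $C$ denotes positive absolute constants that may change from line to line.

## 2 Preliminaries

Let $J$ and $S$ be real symmetric with $S\succ0$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $J\mathbf v=\lambda S\mathbf v$. If $\lambda_r>\lambda_{r+1}$, we denote by $P_r$ the *orthogonal* projector onto the span of the first $r$ eigenvectors. Otherwise $P_r$ is undefined. For two such projectors, $\|P_r-P_r'\|\le1$ is the sine of the largest angle between their ranges.

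### 2.1 The exponential framework

Let $X\in\mathbb R^{d\times n}$ with $d>2n$, and let $F,H\in\mathbb R^{n\times n}$ be nonzero positive semidefinite graph matrices. Put $S_F=XFX^T$ and $S_H=XHX^T$, and assume that
$$\beta(X)=\min\{\|S_F\|_F,\|S_H\|_F\}^{1/2}>0.$$
For a scale $t\ge1$ and a dimension $1\le r\le n$, we consider
$$\exp(A)\mathbf v=\lambda\exp(B)\mathbf v,\qquad A=\frac{tS_F}{\|S_F\|_F},\quad B=\frac{tS_H}{\|S_H\|_F}.\tag{2.1}$$
We may and do assume that $\|F\|=\|H\|=1$. The discriminant subspace is the range of $P_r=P_r(X)$. The case $t=1$ is the framework of [14, 20].

The eigenvalue $1$ has multiplicity at least $d-n>r$. Hence $\lambda_{r+1}\ge1$, and $P_r$ can be defined only if $\lambda_r>1$. On the open set where it is defined, $P_r$ is real analytic, with condition number
$$\operatorname{cond}_r(X)=\max_{\|E\|_F=1}\Big\|\frac{d}{ds}P_r(X+sE)\big|_{s=0}\Big\|.$$

### 2.2 Variation and three auxiliary lemmas

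For a projector-valued function on a set $\Omega\subset\mathbb R$, let
$$\operatorname{Var}(P;\Omega)=\sup\Big\{\sum_{i=1}^k\|P(s_i)-P(s_{i-1})\|:\ s_0<\dots<s_k\text{ in }\Omega\Big\}.$$
This includes the jumps between components of $\Omega$. If $\Omega$ is cut into $k$ consecutive pieces, the variation is at most $k-1$ plus the sum of the variations on the pieces. For measurable $\Omega$ and $P$, and $\varepsilon>0$,
$$\int_{\{s:\ s,\,s+\varepsilon\in\Omega\}}\|P(s+\varepsilon)-P(s)\|\,ds\le\varepsilon\operatorname{Var}(P;\Omega).\tag{2.2}$$
To see this, write $s=u+j\varepsilon$ with $0\le u<\varepsilon$ and sum over $j$ first.

The first two lemmas are standard. For the facts about harmonic and subharmonic functions used below, see [12].

**Lemma 2.1** *Let $\varphi$ be holomorphic on $\mathbb D_4$, with $|\varphi|\le1$ and $|\varphi(0)|\ge e^{-\nu}$, where $\nu\ge1$. Then:*

(a) *$\varphi$ has at most $4\nu$ zeros in $|z|<3$, counted with multiplicity.*

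(b) *$|\varphi|\ge e^{-C\nu}$ on some circle $|z|=R$ with $2\le R\le5/2$.*

(c) *On every interval $\mathcal I\subset[-2,2]$ with $0<|\mathcal I|\le1$, the root mean square of $\log|\varphi|$ is at most $C\nu\log(e/|\mathcal I|)$.*

*Proof* Part (a) follows from Jensen's formula. Divide $\varphi$ by the Blaschke factors $3(z-z_j)/(9-\bar z_jz)$ of these zeros. The quotient has no zeros in $|z|<3$, is bounded by one there, and has modulus at least $e^{-\nu}$ at $0$. Harnack's inequality gives
$$\log\frac1{|\varphi(z)|}\le11\nu+\sum_j\log\frac6{|z-z_j|},\qquad|z|\le5/2.$$
For (b), use $|z-z_j|\ge|R-|z_j||$ and average over $R$. For (c), apply Minkowski's inequality. □

**Lemma 2.2** *Let $f:\mathbb D_4\to\mathbb C^k$ be holomorphic and real on the real axis, with $\|f(0)\|=1$ and $\|f\|\le e^b$. Then the curve $f(s)/\|f(s)\|$, for $s\in[-1,1]$ with $f(s)\ne0$, has length at most $3(b+1)$.*

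*Proof* Let $\mathbf g$ be a standard real Gaussian vector. By the Crofton formula [9], the length is $\pi$ times the expected number of zeros of $\mathbf g^Tf$ on the curve. By Jensen's formula, that number of zeros, multiplied by $\log4$, is at most
$$\frac1{2\pi}\int_0^{2\pi}\log|\mathbf g^Tf(4e^{i\theta})|\,d\theta-\log|\mathbf g^Tf(0)|.$$
Since $\mathbb E|\mathbf g^Tf(z)|^2=\|f(z)\|^2$, the first term has expectation at most $b$. Also $\mathbb E\log|\mathbf g^Tf(0)|>-1$. Finally, $\pi/\log4<3$. □

**Lemma 2.3** *Let $Z$ be a set of $k$ points in the closed upper half-plane, not all real. Put*
$$\rho(s)=\min_{z\in Z}|s-z|,\qquad q(s)=\max_{z\in Z\setminus\mathbb R}\frac{\operatorname{Im}z}{|s-z|^2}.$$
*Then $\int_{\mathbb R}q^\alpha\rho^{\alpha-1}\,ds\le12k/\alpha$ for $0<\alpha\le1$.*

*Proof* Any two of the functions defining $q$ agree at no more than two points. Their upper envelope therefore has at most $2k-1$ pieces, by the bound for Davenport–Schinzel sequences of order two [13]. The envelope $\rho$ has at most $k$ pieces. Thus $\mathbb R$ splits into at most $3k$ intervals, on each of which the integrand is at most
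$$\Big(\frac y{(s-x)^2+y^2}\Big)^\alpha|s-x'|^{\alpha-1}$$
for fixed $x,x'$ and $y>0$. By the rearrangement inequality, the integral of this function over $\mathbb R$ is largest when $x=x'$. It then equals $\int_{\mathbb R}(1+u^2)^{-\alpha}|u|^{\alpha-1}du\le4/\alpha$. □

## 3 A logarithmic perturbation theorem for definite pairs

In this section, an *analytic pair* is a pair $(J(z),S(z))$ of square matrices that are holomorphic on $\mathbb D_4$ and real symmetric for real $z$. We first bound the variation of $P_r$ by the size of a discriminant at a single point. We then remove the discriminant by a small perturbation.

### 3.1 A bound that involves no gap along the path

**Definition 3.1** Let $K,\nu\ge1$. An analytic pair is *$(K,\nu)$-regular* if the following two conditions hold.

(i) $S(s)\succ0$ and $\kappa_2(S(s))\le K^2$ for $s\in[-4,4]$.

(ii) There is a function $\Delta$, holomorphic on $\mathbb D_4$ and real on the real axis, with $|\Delta(0)|\ge e^{-\nu}$ and the following property. On the set $\{\Delta\ne0\}$, the matrix $M=S^{-1}J$ exists and is annihilated by a monic polynomial of fixed degree, with holomorphic coefficients and simple roots $\xi_i$. Moreover,
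$$\sum_i\|\Pi_i\|\le|\Delta|^{-1/2},\qquad\text{where}\quad\Pi_i=\prod_{l\ne i}\frac{M-\xi_lI}{\xi_i-\xi_l}.\tag{3.1}$$

Each $\Pi_i$ is a spectral projector of $M$, or is zero. The $\Pi_i$ are locally holomorphic on $\{\Delta\neq0\}$, and analytic continuation permutes them. Since they sum to $I$, (3.1) implies $|\Delta|\le1$, so Lemma 2.1 applies to $\Delta$. Let $z_j=x_j+iy_j$ be the zeros of $\Delta$ with $|z_j|<3$ and $y_j\ge0$, repeated according to multiplicity.

**Lemma 3.1** *For a $(K,\nu)$-regular pair, there is a number $1\le a\le C\nu$ with the following property. Put*
$$h(z)=a\operatorname{Im}z+\frac12\sum_j\log\frac{|z-\bar z_j|}{|z-z_j|}.$$
*If $|z|\le3/2$, $\operatorname{Im}z\ge0$ and $\Delta(z)\ne0$, then every sum $\Pi$ of some of the $\Pi_i(z)$ satisfies*
$$\|2\Pi-I\|\le Ke^{h(z)},\qquad\|\operatorname{Im}\Pi\|\le\tfrac12K\sinh h(z).\tag{3.2}$$

*Proof* Let $g\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$, defined by $\zeta=\cosh(g(\zeta)+i\theta)$ with $\theta$ real. It is continuous and subharmonic on $\mathbb C$ and vanishes on $[-1,1]$. It satisfies
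$$|\operatorname{Re}\zeta|\le\cosh g(\zeta),\qquad|\operatorname{Im}\zeta|\le\sinh g(\zeta),\qquad g(\zeta)\le\log(1+2|\zeta|).\tag{3.3}$$
Fix real unit vectors $\mathbf x,\mathbf y$ and define
$$u(z)=\max_{\epsilon_i=\pm1}\ g\Big(K^{-1}\mathbf x^T\sum_i\epsilon_i\Pi_i(z)\,\mathbf y\Big).$$
This does not depend on the labeling of the roots. Hence $u$ is a single-valued, continuous, subharmonic function on $\{\Delta\ne0\}$. By (3.1) and (3.3),
$$u\le\log3-\tfrac12\log|\Delta|.\tag{3.4}$$
For real $z$, the matrix $S^{1/2}(\sum_i\epsilon_i\Pi_i)S^{-1/2}$ is real orthogonal. Thus $\sum_i\epsilon_i\Pi_i$ is real and has norm at most $K$, so $u=0$ on the real axis.

Take $R$ from Lemma 2.1(b), and let $U$ be the open upper half-disc of radius $R$. On its semicircle, $u\le b$ for some $1\le b\le C\nu$ independent of $\mathbf x,\mathbf y$. Let $\omega(z)=\frac2\pi\arg\frac{R+z}{R-z}$ be the harmonic measure of the semicircle, and put
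$$v(z)=u(z)-b\,\omega(z)-\frac12\sum_j\log\frac{|z-\bar z_j|}{|z-z_j|}.$$
By (3.4), $v$ is bounded above near each zero of $\Delta$ in $U$, so it extends subharmonically to $U$. Its upper limits on $\partial U$ are nonpositive, except possibly at real zeros $x_j$, where its growth is at most logarithmic.

For each real zero, the function $\operatorname{Re}\,(i/(z-x_j))^{1/2}$ is harmonic on $U$ and at least $(2|z-x_j|)^{-1/2}$. Subtract $\epsilon$ times the sum of these functions from $v$, apply the maximum principle, and let $\epsilon\to0$. This gives $v\le0$.

For $|z|\le3/2$ we have $\omega(z)\le2\operatorname{Im}z$, so $u\le h$ with $a=2b$. Use (3.3) and maximize over $\mathbf x,\mathbf y$. The real and imaginary parts of $2\Pi-I$ then have norms at most $K\cosh h$ and $K\sinh h$, which proves (3.2). □

**Theorem 3.1** *For a $(K,\nu)$-regular pair, let $\Omega=\{s\in[-1,1]:\lambda_r(s)>\lambda_{r+1}(s)\}$. Then*
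$$\operatorname{Var}(P_r;\Omega)\le C\nu\min\{K,\ r\log^2(e\nu K)\}.$$

*Proof* The real zeros of $\Delta$ cut $[-1,1]$ into at most $4\nu+1$ intervals. On each interval, the distinct eigenvalues keep their order and their multiplicities, so the interval either lies in $\Omega$ or misses it. Let $\Omega'$ be the union of those that lie in $\Omega$. With $P=P_r$,
$$\operatorname{Var}(P;\Omega)\le C\nu+\int_{\Omega'}\|\dot P\|\,ds.$$

On each interval of $\Omega'$, the range of $P$ is the range of a real analytic sum $\Pi$ of some of the $\Pi_i$. Differentiating $\Pi P=P$ and using $(I-P)\Pi=0$ gives $(I-P)\dot P=(I-P)\dot\Pi P$. Hence $\|\dot P\|=\|(I-P)\dot PP\|\le\|\dot\Pi\|$. Note also that, for $y=\operatorname{Im}z$,
$$h(z)=ay+\frac14\sum_j\log\Big(1+\frac{4yy_j}{|z-z_j|^2}\Big).\tag{3.5}$$
Divide the second inequality in (3.2) by $y$ and let $y\to0$. We obtain
$$\|\dot P(s)\|\le Kw(s),\qquad w(s)=a+\sum_{y_j>0}\frac{y_j}{|s-z_j|^2}.\tag{3.6}$$
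Since $\int_{-2}^2w\le C\nu$, the first bound of the theorem follows.

For the second bound, we use a local estimate in which $K$ appears under a logarithm. Let $Z=\{z_j\}\cup\{i\}$, and let $\rho$ and $q$ be as in Lemma 2.3. For $s\in\Omega'$, put
$$l(s)=\tfrac18\min\{\rho(s),1/w(s)\},\qquad\mathcal I(s)=(s-l(s),\,s+l(s)).$$
The disc $|z-s|\le4l(s)$ lies in $\mathbb D_{3/2}$ and contains no zero of $\Delta$, so $\Pi$ continues holomorphically to it. In this disc $|z-z_j|\ge|s-z_j|/2$, so (3.5) gives $h(z)\le4yw(s)\le2$ in its upper half. By (3.2) and reflection, $\|\Pi\|\le5K$ on the whole disc.

Let $\mathbf v_1,\dots,\mathbf v_r$ be an orthonormal basis of the range of $P(s)$. Apply Lemma 2.2, rescaled to this disc, to
$$f(z)=\Pi(z)\mathbf v_1\wedge\dots\wedge\Pi(z)\mathbf v_r.$$
Here $\|f(s)\|=1$ and $\|f\|\le(5K)^r$. At real points where $f\ne0$, the vector $f/\|f\|$ is a unit Plücker vector of the range of $P$. Its speed is $\|(I-P)\dot PP\|_F\ge\|\dot P\|$. Therefore
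$$\int_{\mathcal I(s)}\|\dot P\|\le Cr\log(eK).\tag{3.7}$$

We now combine (3.6) and (3.7). Put
$$\alpha=\frac1{\log(e\nu K)},\qquad\Phi=w+(Kw)^\alpha\rho^{\alpha-1},\qquad G=\{s\in\Omega':Kw(s)\rho(s)\ge1\}.$$
On $\Omega'\setminus G$, inequality (3.6) gives $\|\dot P\|\le\Phi$.

The set $G$ is compact, because $w$ is bounded and $\rho$ vanishes at the real zeros. For $s\in G$ we have $\Phi(s)\ge\max\{w(s),1/\rho(s)\}=1/(8l(s))$. On $\mathcal I(s)$, the distance to each point of $Z$ is at most $9/8$ times its value at $s$, so $\Phi\ge\Phi(s)/2$ there. Hence $\int_{\mathcal I(s)}\Phi\ge1/8$.

Cover $G$ by finitely many intervals $\mathcal I(s)$, $s\in G$, with no point in more than two of them. Their number is at most $16\int_{-2}^2\Phi$, so (3.7) yields
$$\int_{\Omega'}\|\dot P\|\le Cr\log(eK)\int_{-2}^2\Phi.$$
Since $i\in Z$, we have $q\ge1/5$ on $[-2,2]$, and thus $w\le C\nu q$ there. By Lemma 2.3,
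$$\int_{-2}^2\Phi\le C\nu+(C\nu K)^\alpha\,\frac{C\nu}\alpha\le C\nu\log(e\nu K).$$
This proves the second bound. □

### 3.2 Arbitrary analytic pairs

The next theorem allows multiple eigenvalues anywhere on the path, and allows $S$ to become singular.

**Theorem 3.2** *Let $(J,S)$ be an analytic pair of order $n$, with $\|J\|,\|S\|\le1$ on $\mathbb D_4$ and $S\succeq0$ on $[-4,4]$. For $1\le r<n$ and $0<\delta\le1$, put*
$$\Omega_\delta=\{s\in[-1,1]:\ \lambda_{\min}(S(s))\ge\delta,\ \ \lambda_r(s)-\lambda_{r+1}(s)\ge\delta\}.$$
*Then*
$$\operatorname{Var}(P_r;\Omega_\delta)\le Crn^2\log^3(2n/\delta).\tag{3.8}$$
*If, in addition, $S\succ0$ and $\kappa_2(S)\le K^2$ on $[-4,4]$, then*
$$\operatorname{Var}(P_r;\Omega_\delta)\le CKn^2\log(2n/\delta).\tag{3.9}$$

*Proof* Put $\theta=\delta^6/420$, $\epsilon=\theta^2/64$ and $\widetilde S=S+\epsilon I$. Let the orthogonal matrix $U$ diagonalize $\widetilde S(0)^{-1/2}J(0)\widetilde S(0)^{-1/2}$, with eigenvalues in decreasing order. Define
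$$J_1=\tfrac12\widetilde S(0)^{1/2}U\operatorname{diag}(1-j/n)_{j=1}^n\,U^T\widetilde S(0)^{1/2},\qquad\widetilde J=J+\epsilon J_1.$$
Then $\|J_1\|\le1$ and $\|\widetilde J\|,\|\widetilde S\|\le2$. At $z=0$, the eigenvalues of $(\widetilde J,\widetilde S)$ are at least $\epsilon/(2n)$ apart.

We first show that this pair is regular. Where $c=\det\widetilde S\ne0$, write
$$p(\lambda)=\det(\lambda\widetilde S-\widetilde J)=c\prod_i(\lambda-\xi_i),\qquad D=c^{2n-2}\prod_{i<l}(\xi_i-\xi_l)^2.$$
The discriminant $D$ is a polynomial in the coefficients of $p$, so it is holomorphic on $\mathbb D_4$. Suppose that $cD\ne0$, and put $m_i=1+|\xi_i|$. We have $\Pi_j=\operatorname{adj}(\xi_j\widetilde S-\widetilde J)\widetilde S/p'(\xi_j)$ and $|\xi_i-\xi_l|\le m_im_l$. Hence
$$\|\Pi_j\|\le\frac{2^nm_j^{n-1}}{|p'(\xi_j)|},\qquad|D|^{1/2}\le|p'(\xi_j)|\Big(|c|\prod_{i\ne j}m_i\Big)^{n-2}.$$
The generalized Schur form [11] shows that $|c|\prod_im_i\le4^n$. Consequently,
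$$|c|\,|D|^{1/2}\sum_j\|\Pi_j\|\le n2^n4^{n(n-1)}\le4^{n^2}.$$
Thus (3.1) holds with $\Delta=16^{-n^2}c^2D$, and
$$|\Delta(0)|\ge16^{-n^2}\epsilon^{2n^2}\Big(\frac\epsilon{2n}\Big)^{n(n-1)}.$$
The pair $(\widetilde J,\widetilde S)$ is therefore $(\sqrt{2/\epsilon},\nu)$-regular with $\nu=Cn^2\log(2n/\delta)$. Under the additional hypothesis, it is also $(K,\nu)$-regular. By Theorem 3.1, its projector $\widetilde P_r$ satisfies (3.8) and (3.9), respectively, on the whole subset of $[-1,1]$ where it is defined.

It remains to compare $P_r$ with $\widetilde P_r$. Fix $s_0\in\Omega_\delta$, and let $(J_0,S_0)$ be the original pair at $s_0$. Its eigenvalues lie in $[-1/\delta,1/\delta]$. Let $\Gamma$ be the circle with diameter $[(\lambda_r+\lambda_{r+1})/2,\ 2/\delta]$. On $\Gamma$ we have $|\lambda|\le2/\delta$ and $\|(\lambda S_0-J_0)^{-1}\|\le2\delta^{-2}$.

If complex matrices $J',S'$ are each within $\theta$ of $J_0,S_0$, then $\|(\lambda S'-J')^{-1}\|\le4\delta^{-2}$ on $\Gamma$. By the resolvent identity,
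$$\Pi'=\frac1{2\pi i}\oint_\Gamma(\lambda S'-J')^{-1}S'\,d\lambda$$
differs from its value at $(J_0,S_0)$ by at most $42\theta\delta^{-6}=1/10$. Let $V$ be an orthonormal basis matrix for the range of $P_r(s_0)$, and put $Y=\Pi'V$. Then $Y(Y^TY)^{-1}Y^T$ is holomorphic in $(J',S')$ and has norm at most $2$. For real symmetric $J',S'$, it is their dominant orthogonal projector. Indeed, on the segment from $(J_0,S_0)$ to $(J',S')$, the eigenvalues remain real and never meet $\Gamma$.

Let $\mathcal P(z,\tau)$ be this function at $(J(z)+\tau J_1,\ S(z)+\tau I)$. By Cauchy's estimate, $J$ and $S$ are 1-Lipschitz on $\mathbb D_2$, so $\mathcal P$ is defined for $|z-s_0|,|\tau|\le\theta/2$. For $|z-s_0|,|\tau|\le\theta/4$, Cauchy's estimates give
$$\|\partial_\tau\mathcal P\|\le8/\theta,\qquad\|\partial_z\partial_\tau\mathcal P\|\le32/\theta^2.$$
Hence $Q=P_r-\widetilde P_r$ is defined on $[s_0-\theta/4,s_0+\theta/4]$, and satisfies $\|Q\|\le\theta/8$ and $\|\dot Q\|\le1/2$ there. The first bound handles points of $\Omega_\delta$ more than $\theta/4$ apart, and the second handles closer points. Thus $Q$ is 1-Lipschitz on $\Omega_\delta$, and
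$$\operatorname{Var}(P_r;\Omega_\delta)\le2+\operatorname{Var}(\widetilde P_r;\Omega_\delta).\qquad\square$$

**Remark 3.1** Suppose that $J$ is also positive semidefinite on the real axis. The pair $(J/2,(J+S)/2)$ has the same eigenspaces, with eigenvalues $\lambda/(1+\lambda)$. Its gaps are at least half the chordal gaps of $(J,S)$. Moreover, $\lambda_{\min}(J+S)$ is at least the Crawford number $\min_{\|\mathbf x\|=1}|\mathbf x^H(J+iS)\mathbf x|$. So (3.8) holds on the set where the Crawford number and the chordal gap are both at least $2\delta$. These are the quantities that appear in the denominators of the bounds in [17, 18].

## 4 Stability analysis of the exponential methods

We return to (2.1). For complex $X$, replace $\|S_F\|_F$ and $\|S_H\|_F$ in (2.1) by the principal square roots of $\operatorname{tr}S_F^2$ and $\operatorname{tr}S_H^2$. Let $\mathcal U\subset\mathbb C^{d\times n}$ be the open set on which both traces have positive real part and $\|A\|,\|B\|<3t$. Then $A$ and $B$ are holomorphic on $\mathcal U$. For real $X$ we have $0\preceq B\preceq tI$, so $\kappa_2(\exp B)\le e^t$.

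**Lemma 4.1** *Let $X$ be real with $\beta(X)>0$. A complex matrix $X'$ lies in $\mathcal U$ if $\|S_F(X')-S_F(X)\|_F\le\frac13\|S_F(X)\|_F$ and the same holds for $H$. In particular, this is so if $\|X'-X\|_F\le\beta(X)/7$.*

*Proof* Put $b=\|S_F(X)\|_F$. The hypothesis gives $|\operatorname{tr}S_F(X')^2-b^2|\le\frac79b^2$ and $\|S_F(X')\|\le\frac43b$, whence $\|A(X')\|\le2\sqrt2\,t$. For the last assertion, $\|XF\|\le\|XF^{1/2}\|\le b^{1/2}$, so $S_F$ changes by at most $(\frac27+\frac1{49})b<b/3$. The argument for $H$ is the same. □

### 4.1 Segments of data

**Theorem 4.1** *In the setting of Sect. 2.1, let $\|E\|_F\le\beta(X)/28$ and $0<\gamma\le1$. Let $\Omega$ be the set of $s\in[-1,1]$ at which the data $X+sE$ give $\lambda_r-\lambda_{r+1}\ge\gamma$. Then*
$$\operatorname{Var}(P_r;\Omega)\le Cn^2L\min\{e^{t/2},\,rL^2\},\qquad L=t+\log(2n/\gamma).$$

*Proof* Restrict the pair to a real subspace of dimension $2n+1$ that contains the columns of $X$ and $E$. On the orthogonal complement, the pair is $(I,I)$. The restricted pair has the eigenvalue $1$ with multiplicity at least $n+1>r$. It therefore has the same $\lambda_1,\dots,\lambda_{r+1}$ and the same dominant subspace as the full pair. By Lemma 4.1, $X+zE\in\mathcal U$ for $z\in\mathbb D_4$. Multiply the restricted pair by $e^{-3t}$, and apply Theorem 3.2 with $\delta=\gamma e^{-3t}$ and $K=e^{t/2}$. □

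**Remark 4.1** The same proof covers two other models. For the unnormalized pair $(\exp S_F,\exp S_H)$, the bound holds for every $X$ and $E$, with $t=1+(\|X\|+4\|E\|)^2$.

For the regularized pair $(S_F,S_H+\varrho I)$ with $0<\varrho\le1$ and $\|X\|+4\|E\|\le1$, the variation is at most $Crn^2\log^3(2n/(\varrho\gamma))$. Thus a small Crawford number costs only a polylogarithmic factor on average along a segment. This is qualitatively consistent with [14, Table 7], where regularized LDA is nearly as stable as the exponential method.

**Remark 4.2** The graph may also be allowed to change. Suppose that $F$ and $H$ are determined by the labels and the nearest-neighbor lists, with a fixed rule for ties. The lists depend only on the signs of fewer than $n^3/2$ quadratic polynomials in $s$. The segment therefore splits into at most $2n^3+1$ pieces on which the graph is constant. If the hypothesis on $E$ holds for each graph that occurs, Theorem 4.1 remains valid with an extra factor $Cn^3$.

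### 4.2 Balls of data

We now remove the gap. Let $F$ and $H$ be fixed, with $F\ne H$. Because $\|F\|=\|H\|=1$, this says that they are not proportional. If $F=H$, all eigenvalues equal $1$ and there is no discriminant subspace. Put
$$\mu=\min\{\|F-H\|,\ \lambda_{\min}^+(F+H)\}\in(0,1],$$
where $\lambda_{\min}^+$ is the smallest positive eigenvalue. Fix a real matrix $X_0$ and a radius $\sigma$ with
$$\|X_0\|_F\le1,\qquad0<\sigma\le\beta(X_0)/100,\tag{4.1}$$
and set
$$\ell=\log\frac{dn}{\mu\sigma},\qquad\Theta=n^2\ell^2(t+\ell)\min\{e^{t/2},\ r(t+\ell)^2\}.\tag{4.2}$$
The analysis has four steps.

(1) *First, we define a discriminant that ignores the multiplicity of the eigenvalue $1$.*

Let $m=\operatorname{rank}(F+H)$, let $X\in\mathcal U$, and put $M=\exp(-B)\exp(A)$. The ranges of $A$ and $B$ lie in the range of $X(F+H)$. Hence the range of $M-I$ lies in a subspace of dimension $m$, and that subspace is invariant under $M$. It follows that
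$$\det(\lambda I-M)=(\lambda-1)^{d-m}p_0(\lambda)$$
and that $p=(\lambda-1)p_0$ annihilates $M$. The coefficients of $p$ and its discriminant $D(X)$ are holomorphic on $\mathcal U$, and are real for real $X$.

The norm of $M$ and the moduli of the $m+1$ roots of $p$ are at most $e^{6t}$. Thus $\|\Pi_i\|\,|D|^{1/2}\le(2e^{6t})^{m(m+1)/2}$ wherever $D\ne0$. So (3.1) holds with
$$\Delta(X)=(m+1)^{-2}(2e^{6t})^{-m(m+1)}D(X).$$
In particular, $|\Delta|\le1$ on $\mathcal U$. Put $\nu(X)=1+\log(1/|\Delta(X)|)$.

If $X$ and $E$ are real, $\Delta(X)\ne0$, and $X+\mathbb D_4E\subset\mathcal U$, then the pair along $X+zE$ is $(e^{t/2},\nu(X))$-regular.

(2) *Second, we construct a data matrix $X_*$ at which $\nu$ is small.*

Choose $Y\in\mathbb R^{m\times n}$ with $\|Y\|^2\le1/\mu$ and
$$Y(F+H)Y^T=I,\qquad YFY^T=\operatorname{diag}(f_1,\dots,f_m),\qquad1\ge f_1\ge\dots\ge f_m\ge0.$$
We claim that $\omega=f_1-f_m\ge\mu/4$. Let $\bar f=(f_1+f_m)/2$ and $R=F-\bar f(F+H)$, so that $\|R\|\le\omega$. Since $H=(1-\bar f)(F+H)-R$ and $\|F\|=\|H\|$, we have $|2\bar f-1|\,\|F+H\|\le2\omega$. Then $F-H=(2\bar f-1)(F+H)+2R$ has norm at most $4\omega$, as claimed.

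For real data, write
$$\Sigma=\|S_F\|_F+\|S_H\|_F,\qquad\theta=\|S_F\|_F/\Sigma,$$
and let $\theta_0=\theta(X_0)$. The inequalities $(1-f_1)F\preceq f_1H$ and $f_mH\preceq(1-f_m)F$ imply $f_m\le\theta_0\le f_1$. By (4.1), both $\theta_0$ and $1-\theta_0$ are at least $\beta(X_0)^2/2\ge2\sigma^2$.

Take a subinterval of $[f_m,f_1]$ of length $\mu\sigma^2$ that contains $\theta_0$. It contains a point $\theta_*$ such that
$$|f_j-\theta_*|\ge\eta:=\frac{\mu\sigma^2}{4n}\quad\text{for all }j.$$
Then $f_m<\theta_*<f_1$, and both $\theta_*/\theta_0$ and $(1-\theta_*)/(1-\theta_0)$ lie in $[1/2,2]$.

Since $d>2n$, there is a matrix $U\in\mathbb R^{d\times m}$ with orthonormal columns and $U^TX_0=0$. For positive numbers $c_j$, put $X_c=U\operatorname{diag}(\sqrt{c_j})\,Y$. Its scatter matrices commute, being
$$S_F=U\operatorname{diag}(c_jf_j)U^T,\qquad S_H=U\operatorname{diag}(c_j(1-f_j))U^T.$$
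Write $a_j=c_j(f_j-\theta_*)$. The condition $\theta(X_c)=\theta_*$ says that $(1-\theta_*)^2\|S_F\|_F^2=\theta_*^2\|S_H\|_F^2$. This is equivalent to
$$\sum_{f_j>\theta_*}k_ja_j^2=\sum_{f_j<\theta_*}k_ja_j^2,\qquad k_j=\frac{(1-\theta_*)f_j+\theta_*(1-f_j)}{|f_j-\theta_*|}\in[1,1/\eta].$$
We satisfy it by taking $a_j=j$ when $f_j>\theta_*$ and $a_j=-\chi j$ otherwise, for a suitable $\chi>0$. Necessarily $\eta/n^3\le\chi^2\le n^3/\eta$, and $\Sigma(X_c)\le\sum_jc_j\le n^2\max\{1,\chi\}/\eta$.

On the range of $U$, the eigenvalues of $A-B$ are
$$\frac{t\,a_j}{\theta_*(1-\theta_*)\Sigma(X_c)},\qquad j=1,\dots,m.$$
These numbers and $0$ lie in $[-t,t]$ and are at least $\eta^2/n^4$ apart. Their exponentials are the roots of $p$, which are therefore at least $e^{-t}\eta^2/n^4$ apart.

Let $X_*$ be the positive multiple of $X_c$ with $\Sigma(X_*)=\Sigma(X_0)\le2$. Scaling the data does not change (2.1), so
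$$\nu(X_*)\le Cn^2(t+\ell).\tag{4.3}$$
Each rescaled $c_j$ is at most $2$, whence $\|X_*\|_F^2\le2n/\mu$. By the choice of $\theta_*$, each scatter matrix of $X_*$ has Frobenius norm within a factor $2$ of the corresponding norm for $X_0$.

(3) *Third, we transfer (4.3) to a ball about $X_0$.*

Consider $X(\phi)=X_0\cos\phi+X_*\sin\phi$. Since $X_*^TX_0=0$, for real $\phi$ we have
$$\|S_F(X(\phi))\|_F=\big\|F^{1/2}\big(\cos^2\!\phi\,X_0^TX_0+\sin^2\!\phi\,X_*^TX_*\big)F^{1/2}\big\|_F.$$
Both summands are positive semidefinite, so this lies between $\frac14\|S_F(X_0)\|_F$ and $2\|S_F(X_0)\|_F$. The matrix $S_F(X(\phi))$ is a trigonometric polynomial of degree two, and its Fourier coefficients obey the same upper bound. All of this also holds for $H$. By Lemma 4.1, there is an absolute constant $b_0>0$ such that $X(\phi)\in\mathcal U$ whenever $|\operatorname{Im}\phi|\le b_0$.

Apply Lemma 2.1(c) to $\Delta(X(\cdot))$ on the disc of radius $b_0$ about a real point $\phi$. It gives a point of $[\phi-b_0/2,\phi-b_0/4]$ at which $\nu$ is at most $C\nu(X(\phi))$. Starting from $\phi=\pi/2$, an absolutely bounded number of such steps brings us into $[0,b_0/2]$.

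Apply the lemma once more, now to the interval $[0,\phi_0]$, where $\phi_0=\min\{b_0/4,\ \frac13\sigma\sqrt{\mu/n}\}$. On this interval $\|X(\phi)-X_0\|_F\le\sigma$. We obtain a real matrix $X_1$ with
$$\|X_1-X_0\|_F\le\sigma,\qquad\nu(X_1)\le Cn^2\ell(t+\ell).$$

Put $\sigma_0=\sigma/\sqrt{dn}$. Let $X'$ be uniformly distributed on the real Frobenius ball $\mathcal B'$ of radius $(\sigma^2+\sigma_0^2)^{1/2}$ about $X_0$. For $1\le\tau\le1+1/(dn)$, the matrix $X_1+\tau(X'-X_1)$ is uniform on a ball that contains $\mathcal B'$ and has at most $e$ times its volume. Hence
$$\mathbb E\,\nu(X')^2\le e\;\mathbb E\Big[dn\int_1^{1+1/(dn)}\nu\big(X_1+\tau(X'-X_1)\big)^2d\tau\Big].$$
For $z\in\mathbb D_4$, the matrix $X_1+z(X'-X_1)$ is within $13\sigma\le\beta(X_0)/7$ of $X_0$, and so lies in $\mathcal U$. Lemma 2.1(c) bounds the bracket, for every $X'$, by $(C\ell\,\nu(X_1))^2$. Therefore
$$\big(\mathbb E\,\nu(X')^2\big)^{1/2}\le\bar\nu:=Cn^2\ell^2(t+\ell).\tag{4.4}$$
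In particular, $\Delta\ne0$ almost everywhere in $\mathcal B'$. At such points, every eigenvalue other than $1$ is simple.

(4) *Finally, we integrate Theorem 3.1 over parallel segments.*

Let $X$ be uniform on the ball $\mathcal B$ of radius $\sigma$ about $X_0$. Fix $E=\varepsilon\widehat E$ with $\|\widehat E\|_F=1$ and $0<\varepsilon\le\sigma_0$. Put $\psi(X)=\|P_r(X+E)-P_r(X)\|$ if both projectors are defined, and $\psi(X)=0$ otherwise.

If $X\in\mathcal B$, $|u|\le\sigma_0$ and $u\operatorname{tr}(\widehat E^T(X-X_0))\ge0$, then $X-u\widehat E\in\mathcal B'$. Also $\operatorname{vol}\mathcal B'\le\sqrt e\operatorname{vol}\mathcal B$. By Fubini's theorem and (2.2),
$$\mathbb E\,\psi(X)\le\frac{\sqrt e}{\sigma_0}\,\mathbb E\int_{-\sigma_0}^{\sigma_0}\psi(X'+u\widehat E)\,du\le\frac{\sqrt e\,\varepsilon}{\sigma_0}\,\mathbb E\,\mathcal V(X'),$$
where $\mathcal V(X')$ is the variation of $P_r(X'+2\sigma_0s\widehat E)$ over those $s\in[-1,1]$ at which it is defined.

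The disc $X'+2\sigma_0\mathbb D_4\widehat E$ is within $10\sigma$ of $X_0$, and so lies in $\mathcal U$. By step (1), Theorem 3.1 bounds $\mathcal V(X')$ almost surely, with $K=e^{t/2}$ and $\nu=\nu(X')$. The inequality $(\log x)^2\le x$ for $x\ge1$, together with (4.4), gives
$$\mathbb E\big[\nu\log^2(e\nu K)\big]\le2\bar\nu\log^2(e\bar\nu K)+2\,\mathbb E\,\nu^2/\bar\nu\le C\bar\nu(t+\ell)^2.$$
Hence $\mathbb E\,\mathcal V(X')\le C\Theta$ and $\mathbb E\,\psi(X)\le C\Theta\varepsilon/\sigma_0$. The last inequality also holds for $\varepsilon>\sigma_0$, because $\psi\le1$.

Let $\varepsilon\to0$. By Fatou's lemma, the derivative of $P_r$ in any fixed unit direction has mean norm at most $C\Theta/\sigma_0$. To pass to the worst direction, fix $X$. There are unit vectors $\mathbf x,\mathbf y$ for which the gradient of $\mathbf x^TP_r\mathbf y$ at $X$ has Frobenius norm $\operatorname{cond}_r(X)$. Averaged over uniformly distributed unit directions, the norm of the derivative is therefore at least $\operatorname{cond}_r(X)/\sqrt{2dn}$. Thus $\mathbb E\operatorname{cond}_r(X)\le C\sqrt{dn}\,\Theta/\sigma_0$.

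These four steps prove our main result on the exponential methods.

**Theorem 4.2** *Let $d>2n$, $1\le r\le n$ and $t\ge1$. Let $F\ne H$ be fixed positive semidefinite matrices of norm one. Let $X_0$ and $\sigma$ satisfy (4.1), and let $X$ be uniformly distributed on $\{\|X-X_0\|_F\le\sigma\}$. Then, almost surely, $P_r(X)$ is defined if and only if $\lambda_r(X)>1$. Moreover, with $\Theta$ as in (4.2),*
$$\mathbb E\operatorname{cond}_r(X)\le C\,\frac{dn}\sigma\,\Theta,\tag{4.5}$$
*and for every fixed $E\in\mathbb R^{d\times n}$,*
$$\mathbb E\,\|P_r(X+E)-P_r(X)\|\le C\,\frac{\sqrt{dn}}\sigma\,\Theta\,\|E\|_F.\tag{4.6}$$
*In both expectations, the integrand is taken to be zero where a projector is undefined. In particular, for $t=1$,*
$$\mathbb E\operatorname{cond}_r(X)\le C\,\frac{dn^3}\sigma\log^3\frac{dn}{\mu\sigma}.$$

**Remark 4.3** The theorem also controls recognition. Let $\mathbf y$ be a test sample with $\|\mathbf y\|\le1$. Replacing $X$ by $X+E$ changes each nearest-neighbor distance $\|P_r(\mathbf x_j-\mathbf y)\|$ by at most $3\|P_r(X+E)-P_r(X)\|+\|E\|_F$. Consider the event that both subspaces are defined, the nearest class for $X$ wins by a margin of at least $\xi$, and the label nevertheless changes. By (4.6) and Markov's inequality, its probability is at most $C\sqrt{dn}\,\Theta\|E\|_F/(\sigma\xi)$.

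## 5 Examples

The following analytical examples show that averaging is necessary, and that some features of the bounds cannot be removed.

**Example 5.1** *The condition number can be exponential in the scale.* Let $n=2$, $r=1$, $F=\operatorname{diag}(1,0)$, $H=\operatorname{diag}(1,3/4)$ and
$$X(s)=[\mathbf e_1+s\mathbf e_2,\ \mathbf e_2]/\sqrt2.$$
At $s=0$ we have $\kappa_2(X)=1$. The leading blocks of $A$ and $B$ are $t\operatorname{diag}(1,0)$ and $t\operatorname{diag}(4/5,3/5)$, so $\lambda_1=e^{t/5}$ and $\lambda_2=1$.

The derivatives of these blocks are off-diagonal, with $\dot A_{21}=t$ and $\dot B_{21}=4t/5$. For $J=\exp A$ and $S=\exp B$, this gives
$$\dot J_{21}=e^t-1,\qquad\dot S_{21}=4(e^{4t/5}-e^{3t/5}).$$
Differentiating the second row of $(J-\lambda_1S)\mathbf v=\mathbf 0$ at $\mathbf v=\mathbf e_1$ yields
$$\dot v_2=\frac{\dot J_{21}-\lambda_1\dot S_{21}}{\lambda_1S_{22}-J_{22}}=4-3\,\frac{e^t-1}{e^{4t/5}-1}.$$
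Hence $\operatorname{cond}_1(X(0))\ge\sqrt2\,(3e^{t/5}-4)$. By Theorem 4.2, the mean over any fixed admissible ball about the same point is $\mathcal O(t^3)$.

**Example 5.2** *A logarithm is needed in Theorem 3.2.* Let $r=1$, $n\ge2$, $k\ge1$, $S=I$ and
$$J(z)=e^{-4k}\operatorname{diag}\big(\cos(kz+2\pi j/n)\big)_{j=1}^n.$$
Then $\|J\|\le1$ on $\mathbb D_4$. At the points with $ks\in(2\pi/n)\mathbb Z$, the gap is at least $\delta=8e^{-4k}/n^2$. The dominant eigenvectors at consecutive such points are orthogonal. Thus
$$\operatorname{Var}(P_1;\Omega_\delta)\ge\frac{kn}\pi-2=\frac n{4\pi}\log\frac8{n^2\delta}-2.$$
So (3.9) has the exact order in $\delta$. For small $\delta$ and bounded $K$, it is within a factor $\mathcal O(n)$ of the best possible bound.

**Example 5.3** *The factor $\sqrt{dn}/\sigma$ in (4.6) does occur.* Let $n=3$, $r=t=1$, $F=\operatorname{diag}(1,1,0)$, $H=\operatorname{diag}(0,0,1)$ and $X_0=[\mathbf e_1,\mathbf e_2,\mathbf e_3]/\sqrt3$. Here $\lambda_1=\lambda_2>1$.

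Write $X=X_0+\sigma W$, and let $W_0$ be the leading $2\times2$ block of $W$. Compress the first-order change of $\exp A-\lambda_1(X_0)\exp B$ to the span of $\mathbf e_1,\mathbf e_2$. The result is a positive multiple of $W_0+W_0^T$ plus a scalar matrix. Hence, for almost every $W$, the projector $P_1(X)$ tends to the dominant projector of $W_0+W_0^T$ as $\sigma\to0$.

Take $E=\sigma(dn)^{-1/2}\mathbf e_1\mathbf e_1^T$. As $d\to\infty$, the matrix $\sqrt{dn}\,W_0$ converges in distribution to a standard Gaussian matrix, and the perturbation adds $1$ to its first entry. If we let $\sigma\to0$ and then $d\to\infty$, the left side of (4.6) therefore tends to a positive constant, while $\sqrt{dn}\,\|E\|_F/\sigma=1$.

## 6 Conclusion

Pointwise bounds for exponential discriminant subspaces must depend on a gap, and must grow exponentially with the scale of the exponents. We have shown that neither effect persists on average. For $d>2n$ and fixed nonproportional graph matrices, the mean condition number over every ball satisfying (4.1) is polynomially bounded where the subspace is defined, whatever the rank and the spectrum at the center.

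The underlying theorem applies to bounded analytic paths of symmetric pairs with a semidefinite second member. The gap and the smallest eigenvalue of that member enter the total variation of a dominant eigenspace only through their logarithms. We do not know the optimal powers of $n$ and $r$, nor whether the cube of the logarithm in (3.8) can be reduced to the first power with a constant that remains polynomial in $n$.
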